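# Maximum Throughput Multicommodity Routing with Capacity Violation $O(k^{1/3})$

Claude

*Autonomous unpublished manuscript*

And Why the Dependence on $k$ Must Be Polynomial Under ETH

***Abstract*—We revisit all-or-nothing routing in directed networks: out of $k$ splittable commodities in an $n$-node network, a subset of maximum weight is to be routed at full demand. We give a deterministic polynomial-time algorithm, for arbitrary demands and weights, that attains at least the optimal throughput with edge capacity violation ratio $O(\min\{\lceil\sqrt{k/L}\rceil,L\})$, where $L=\Theta(\log n/\log\log n)$. Its ratio never exceeds $10k^{1/3}$, however large the network is. The best earlier guarantee was a $1-\epsilon$ fraction of the throughput with ratio $O(\min\{k,L\})$. Our ratio is asymptotically smaller when $k$ grows and $k=o(L^3)$, and has the same order for larger $k$. We add two lower bounds, on networks in which demands far exceed some capacities. Attaining a constant fraction of the value of the standard strengthened LP can require violation $\Omega(\sqrt k)$, which is tight. Under the Exponential Time Hypothesis (ETH), there is a $\delta>0$ such that no polynomial-time algorithm attains a constant fraction of the optimum with violation $k^\delta$.**

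## I. Introduction

A network that cannot carry all requested traffic has to decide which requests to admit. In directed networks this decision is hard even to approximate, unless some overload is tolerated. The necessary overload is well understood as a function of the size of the network. Much less is known about its dependence on the number of requests.

### A. The ANF Problem

An instance of the *All-or-Nothing (Splittable) Multicommodity Flow (ANF)* problem consists of a directed graph $G=(V,E)$ with capacities $c_e>0$, and commodities $[k]=\{1,\dots,k\}$. Commodity $i$ has a source $s_i$, a destination $t_i$, a demand $d_i>0$ and a weight $w_i>0$. All numbers are rational, and demands may exceed capacities. Without loss of generality, $n=|V|\ge4$, there are no parallel edges, and each commodity can be routed on its own.

A set $S\subseteq[k]$ is *$\beta$-routable* if there are $s_i$–$t_i$ flows of value $d_i$, for $i\in S$, whose total load on each edge $e$ is at most $\beta c_e$. It is *routable* if it is $1$-routable. The *throughput* of $S$ is $w(S)=\sum_{i\in S}w_i$, and $OPT$ is the largest throughput of a routable set. An *$(\alpha,\beta)$-approximation* returns a $\beta$-routable set of throughput at least $\alpha\cdot OPT$. We call $\beta$ the *edge capacity violation ratio*.

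Throughout, $L$ is the largest integer with $L^L\le n$. Thus $L\ge2$ and $L=\Theta(\log n/\log\log n)$.

### B. Few Commodities in Large Networks

Liu, Richa, Rost and Schmid [13, Theorem II.7] gave a randomized $(1/3,O(\sqrt{k\log n}))$-approximation for equal demands and weights. They applied it to time-scheduled networks, where the graph has a node for each scheduled contact. Such a graph grows with the length of the schedule, even if only a few files are to be delivered.

Chaturvedi et al. [3] later obtained violation $O(\min\{k,L\})$. As a function of $n$ alone, this is optimal under a standard complexity assumption [6]. As a function of $k$ alone, however, neither result improves on routing all commodities, which gives $\beta=k$.

### C. Our Contributions

Our main contribution is the last row of the following table.

| Algorithm | $\alpha$ | $\beta$ | $\beta$ in terms of $k$ alone |
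|---|---|---|---|
| Liu et al. [13] | $1/3$ | $O(\sqrt{k\log n})$ | $k$ |
| Chaturvedi et al. [3] | $1-\epsilon$ | $O(\min\{k,L\})$ | $k$ |
| Theorem II.6 | $1$ | $O(\min\{\lceil\sqrt{k/L}\rceil,L\})$ | $10k^{1/3}$ |

The algorithm is deterministic and allows arbitrary demands and weights. For $k=L^2$, for example, the violation drops from $O(L)$ to $O(\sqrt L)$. For $k\ge L^3$ we match the order of the violation in [3] and only remove the loss in throughput.

Second, we show that the exponent $1/3$ cannot be reached by comparing against the LP relaxation used in [3, 13]. Relative to that LP, the best violation bound in terms of $k$, at constant throughput, is $\Theta(\sqrt k)$ (Theorem IV.1).

Third, we show under ETH that the exponent cannot be made arbitrarily small. Under the same hypothesis, the bound $O(L)$ is optimal up to a $(\log\log n)^{O(1)}$ factor already for $k\le\exp(O((\log\log n)^2))$ (Theorem V.3). A polynomial improvement over $L$ is therefore possible only when $k$ is small compared with $n$. Both lower bounds use demands much larger than some of the capacities.

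### D. Technical Novelty

A natural baseline splits the commodities into groups of size $\log n$ and solves each group exhaustively. This gives violation $O(\lceil k/\log n\rceil)$, and combining it with [3] only leads to the exponent $1/2$.

We use the LP to make the exhaustive search smaller. Admitting every commodity of fractional value at least $1/b$ costs violation $b$. After adding suitable constraints to the LP, the remaining loss can be repaired with only $O(k/b)$ commodities of an *integral* optimum. These split into $O(b)$ routable bundles of size about $k/b^2$, so only sets of that size need to be enumerated.

Both lower bounds come from one embedding theorem. It represents any system of $T$ cardinality constraints on $k$ items by a network with the same $k$ commodities and size $T^{O(\log^2(k\log T))}$. The difficulty is that commodities which share an edge can exchange routes there, and so skip constraints. We prevent this with a hierarchy of counters. The counters start at random values, which keeps the commodities on common edges.

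### E. Organization

Section II describes and analyzes the algorithm. Section III proves the embedding theorem, and Sections IV and V derive the lower bounds. Section VI discusses related work and the origins of the tools we use. Section VII concludes.

## II. Algorithm and Analysis

We start from the strengthened relaxation of [13], in the weighted form of [3]. Its optimum $OPT_{LP}$ is at least $OPT$.

**LP 1** Relaxation of ANF

$$\text{Maximize }\sum_{i=1}^k w_ix_i\text{ subject to}$$

$$\begin{aligned}
&(f_{i,e})_{e\in E}\text{ is a nonnegative }s_i\text{–}t_i\text{ flow of value }d_ix_i &&\forall i&&(1)\\
&\textstyle\sum_i f_{i,e}\le c_e&&\forall e&&(2)\\
&f_{i,e}\le x_ic_e&&\forall i,e&&(3)\\
&0\le x_i\le1&&\forall i&&(4)
\end{aligned}$$

We write $x(S)=\sum_{i\in S}x_i$. Subsets of routable sets are routable, and the union of a $\beta$-routable and a $\beta'$-routable set is $(\beta+\beta')$-routable. Linear programming decides in polynomial time whether a set is $\beta$-routable, and finds the flows if it is.

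**Claim II.1.** *If $(x,f)$ is feasible for LP 1 and $b\ge1$, then $\{i:x_i\ge1/b\}$ is $b$-routable.*

*Proof.* Route each such commodity by $f_{i,e}/x_i\le bf_{i,e}$ and apply (2). □

Number the commodities so that $w_1\ge\dots\ge w_k$. Fix an integer $1\le b\le k$, and let

$$p=\lceil k/b\rceil,\qquad q=\lceil p/b\rceil=\lceil k/b^2\rceil,\qquad P_j=[\min\{jp,k\}]\quad(0\le j\le b).$$

The sets $P_j\setminus P_{j-1}$ are the *blocks*. A *bundle* is a nonempty routable subset of one block with at most $q$ elements. A *chain* is a possibly empty sequence of bundles in which each bundle's largest element precedes the next bundle's smallest element.

**Algorithm 2** Round and Complete

*Input:* an ANF instance and the parameter $b$. *Output:* a set of commodities.

1. List all bundles by exhaustive search.
2. For each sequence $a_0,\dots,a_b$ with $a_0=0$ and $a_j-a_{j-1}\in\{0,1\}$:
   - (a) Find a feasible solution of LP 1 with $x(P_j)\ge pa_j$ for all $j$. If there is none, skip this sequence.
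   - (b) Let $H=\{i:x_i\ge1/b\}$.
   - (c) Let $Z$ be the union of a maximum-weight chain of at most $4b$ bundles, all disjoint from $H$.
3. Return the heaviest of the sets $H\cup Z$.

Fix a routable set $S^*$ of weight $OPT$. We first show that $H$ almost keeps pace with $S^*$ on every prefix.

**Claim II.2.** *In some iteration of Step 2, $|H\cap[t]|\ge|S^*\cap[t]|-3p$ for all $t\in[k]$.*

*Proof.* Take $a_j=\lfloor|S^*\cap P_j|/p\rfloor$. This sequence is tried, because each block has at most $p$ elements. It is not skipped, because a routing of $S^*$ satisfies the constraints in Step 2(a).

Let $x$ be the solution found. The commodities outside $H$ have total $x$-value at most $k/b\le p$. Hence

$$|H\cap P_j|\ge x(P_j)-p\ge pa_j-p\ge|S^*\cap P_j|-2p.$$

Given $t$, choose $j$ with $P_j\subseteq[t]\subseteq P_{j+1}$. Passing from $P_j$ to $[t]$ adds at most $p$ elements of $S^*$. □

**Claim II.3.** *In the iteration of Claim II.2, $w(H\cup Z)\ge OPT$.*

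*Proof.* Let $Z^*$ consist of the first $3p$ elements of $S^*\setminus H$, or of all of them if there are fewer. We claim that

$$|(H\cup Z^*)\cap[t]|\ge|S^*\cap[t]|\qquad\text{for all }t\in[k].\tag{5}$$

This is clear if $Z^*$ contains $(S^*\setminus H)\cap[t]$. Otherwise $|Z^*\cap[t]|=3p$, and (5) follows from Claim II.2.

Set $w_{k+1}=0$. Every set $X$ satisfies $w(X)=\sum_t(w_t-w_{t+1})|X\cap[t]|$, and the coefficients are nonnegative. So (5) gives $w(H)+w(Z^*)\ge OPT$.

Within each block, cut $Z^*$ into consecutive pieces of $q$ elements and at most one smaller piece. Each piece is a subset of $S^*$, and hence a bundle. The pieces form a chain of at most $b+3p/q\le4b$ bundles disjoint from $H$. Therefore $w(Z)\ge w(Z^*)$. □

**Theorem II.4.** *For each integer $1\le b\le k$, Algorithm 2 is a $(1,5b)$-approximation. Its running time is $2^b(\mathrm eb)^{\lceil k/b^2\rceil}$ times a polynomial in the input size.*

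*Proof.* In every iteration, $H$ is $b$-routable by Claim II.1, and $Z$ is $4b$-routable. Claim II.3 gives the throughput.

Step 1 tests at most $b\sum_{h\le q}\binom ph\le b(\mathrm ep/q)^q\le b(\mathrm eb)^q$ sets. Step 2 has $2^b$ iterations. For Step 2(c), let $W(t,h)$ be the largest weight of a chain of at most $h$ bundles inside $[t]\setminus H$. Then $W(0,h)=W(t,0)=0$ and

$$W(t,h)=\max\Big\{W(t-1,h),\ \max_X\big(w(X)+W(\min X-1,h-1)\big)\Big\},$$

where $X$ ranges over the bundles disjoint from $H$ with $\max X=t$. This dynamic program inspects each bundle $4b$ times. □

For large $k$ we use the classical rounding bound, as in [3, 15, 16]. We include a version that loses no throughput.

**Theorem II.5.** *A $(6L+7)$-routable set of weight at least $OPT_{LP}$ can be found in deterministic polynomial time.*

*Proof.* Let $(x,f)$ be optimal for LP 1, and admit the $4$-routable set $H=\{i:x_i\ge1/4\}$. Call $i$ *light* if $0<x_i<1/4$. If no commodity is light, we are done.

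Otherwise admit the first light commodity $i_0$. Scan the other light commodities in order, closing a group as soon as its $x$-value reaches $1/4$. This gives groups $I_1,\dots,I_r$ with values in $[1/4,1/2)$, and a possibly empty remainder $I_{r+1}$ with value below $1/4$.

We admit one commodity $i_g\in I_g$ for each $1\le g\le r$. However these are chosen, the ordering by weight gives

$$w_{i_0}\ge\sum_{i\in\{i_0\}\cup I_1}w_ix_i,\qquad w_{i_g}\ge\sum_{i\in I_{g+1}}w_ix_i\quad(1\le g\le r).$$

Thus the admitted weight is at least $OPT_{LP}$.

For light $i$, let $z_{i,e}=f_{i,e}/(x_ic_e)$, which lies in $[0,1]$ by (3). Define

$$\Phi=\sum_{e\in E}\prod_{g=1}^r(1+Lz_{i_g,e}).$$

Suppose the $i_g$ are drawn independently, with $\Pr[i_g=i]=x_i/x(I_g)\le4x_i$. By (2), $\sum_g\mathbb E[z_{i_g,e}]\le4$ for each edge. Since $n<(L+1)^{L+1}$ and $L+1>\mathrm e$,

$$\mathbb E[\Phi]\le n^2\mathrm e^{4L}\le(L+1)^{6L+2}.$$

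Conditional expectations of $\Phi$ can be computed exactly. We can therefore fix $i_1,\dots,i_r$ one at a time so that $\Phi\le(L+1)^{6L+2}$. By convexity, $(L+1)^z\le1+Lz$ on $[0,1]$, so $\sum_gz_{i_g,e}\le6L+2$ on every edge. Adding $H$ and $i_0$ raises the violation by at most $5$. □

Choosing between the two procedures gives our main theorem.

**Theorem II.6.** *ANF in directed networks, with arbitrary capacities, demands and weights, has a deterministic polynomial-time $(1,\beta)$-approximation with*

$$\beta\le10\min\big\{\lceil\sqrt{k/L}\rceil,\ L\big\}\qquad\text{and}\qquad\beta\le10k^{1/3}.$$

*Proof.* If $k\le L^3$, run Algorithm 2 with $b=\lceil\sqrt{k/L}\rceil$. Then $b\le L$ and $\lceil k/b^2\rceil\le L$. The exponential factor in Theorem II.4 is therefore at most $(2\mathrm eL)^L\le L^{4L}\le n^4$. The violation is $5b$, and $L\ge k^{1/3}$ gives $b\le\lceil k^{1/3}\rceil\le2k^{1/3}$.

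If $k>L^3$, use Theorem II.5. The violation is $6L+7\le10L$, and $L$ is smaller than both $k^{1/3}$ and $\sqrt{k/L}$. □

## III. Embedding Packing Constraints in Networks

A *row* $a$ consists of a set $R_a\subseteq[k]$ and an integer bound $1\le u_a\le k$. It stands for the constraint $x(R_a)\le u_a$. We are given $k\ge2$, an integer $J\ge1$, and a nonempty list of at most $2^J$ rows. By repeating rows under new names, we may assume that there are exactly $2^J$. We will build a network that enforces all rows up to a constant factor.

Set

$$D=\lceil32\ln k\rceil,\qquad M=16JD,\qquad\Lambda=4MDJ.$$

Choose $v_1,\dots,v_k\in\{-1,1\}^D$ with $\langle v_i,v_h\rangle\le D/4$ for $i\ne h$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $\exp(-D/32)\le1/k$ of the cube. A greedy search therefore succeeds, in time $k^{O(1)}$.

Define $\varphi_i(y)=\langle v_i,y\rangle/D$. Then

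$$\varphi_i(v_i)=1,\qquad\varphi_i(v_h)\le1/4\ \ (h\ne i),\qquad|\varphi_i(y)|\le\|y\|_\infty.\tag{6}$$

A *gadget* is an acyclic directed multigraph with two distinguished nodes, $\mathrm{in}$ and $\mathrm{out}$. Each edge has a *shift* in $\mathbb Z^D$, and some edges are *marked* with a row. A *traversal* is a path from $\mathrm{in}$ to $\mathrm{out}$. For a path $P$, let $\Delta(P)$ be the sum of its shifts, and let $N_a(P)$ be the number of its edges marked $a$.

In the next claim, (G1) and (G2) describe the intended routes. Property (G4) says that *every* route which advances far in direction $v_i$ pays for each row containing $i$.

**Claim III.1.** *For $0\le j\le J$ and each set $A$ of $2^j$ rows, there is a gadget with marks in $A$, together with random traversals $\Pi_1,\dots,\Pi_k$, such that the following hold for all $i\in[k]$ and $a\in A$.*

- **(G1)** *Always $\Delta(\Pi_i)=Mv_i$. Each prefix $Q$ of $\Pi_i$ satisfies $\|\Delta(Q)-\tau v_i\|_\infty\le1$ for some real $\tau\in[0,M]$.*
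- **(G2)** *An edge marked $a$ lies on $\Pi_i$ with probability at most $\Lambda^{-2Dj}$ if $i\in R_a$, and with probability $0$ otherwise.*
- **(G3)** *At most $\big(\Lambda^{D+1}(\Lambda+4M)^D\big)^j$ edges are marked $a$.*
- **(G4)** *If $i\in R_a$, every traversal $P$ satisfies*
$$M\Lambda^{-j}N_a(P)\ge\varphi_i(\Delta(P))-M/4-2j.$$

*The gadget has $O(k)\cdot\Lambda^{O(Dj)}$ nodes and edges, and can be built in time polynomial in this bound and $J$.*

*Proof.* We use induction on $j$.

*Base case.* Let $A=\{a\}$. Take nodes $\mathrm{in}$, $\mathrm{mid}$ and $\mathrm{out}$, and the following edges:

- one edge $\mathrm{in}\to\mathrm{mid}$ with shift $0$, marked $a$;
- for each $h\in[k]$, an edge $\mathrm{mid}\to\mathrm{out}$ with shift $Mv_h$;
- for each $h\notin R_a$, an edge $\mathrm{in}\to\mathrm{out}$ with shift $Mv_h$.

Let $\Pi_i$ be the traversal of shift $Mv_i$ that passes through $\mathrm{mid}$ if $i\in R_a$, and the direct one otherwise. Properties (G1)–(G3) are immediate. For (G4), let $i\in R_a$. By (6), a traversal has $\varphi_i(\Delta(P))\le M$ if it uses the marked edge, and $\varphi_i(\Delta(P))\le M/4$ if it does not.

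*Construction for $j+1$.* Split $A$ into two halves, with gadgets $\Gamma_0$ and $\Gamma_1$. The new gadget runs $\Lambda$ rounds, each consisting of $\Gamma_0$ followed by $\Gamma_1$. It keeps two counters. The counter $r$ accumulates the shifts of $\Gamma_0$ modulo $\Lambda$. The counter $z$ accumulates the difference between the shifts of $\Gamma_0$ and those of $\Gamma_1$.

Formally, let

$$K=\{0,\dots,\Lambda-1\}^D,\qquad K^+=\{-2M,\dots,\Lambda+2M-1\}^D.$$

Besides new nodes $\mathrm{in}$ and $\mathrm{out}$, there is a node $(t,\sigma,\nu,r,z)$ for each $t\in[\Lambda]$, $\sigma\in\{0,1\}$, node $\nu$ of $\Gamma_\sigma$, $r\in K$ and $z\in K^+$. The following edges are present whenever both endpoints exist.

- An edge $\nu\to\nu'$ of $\Gamma_0$ with shift $s$ has copies $(t,0,\nu,r,z)\to(t,0,\nu',r',z+s)$. Here $r+s=\Lambda s'+r'$ with $r'\in K$ and $s'\in\mathbb Z^D$. The copy has shift $s'$.
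- An edge $\nu\to\nu'$ of $\Gamma_1$ with shift $s$ has copies $(t,1,\nu,r,z)\to(t,1,\nu',r,z-s)$, of shift $0$.
- Connectors lead from $(t,0,\mathrm{out},r,z)$ to $(t,1,\mathrm{in},r,z)$, and from $(t,1,\mathrm{out},r,z)$ to $(t+1,0,\mathrm{in},r,z)$.
- For $z\in K$ only, connectors lead from $\mathrm{in}$ to $(1,0,\mathrm{in},r,z)$, and from $(\Lambda,1,\mathrm{out},r,z)$ to $\mathrm{out}$.

Copies inherit their marks. Connectors are unmarked and have shift $0$. The graph is acyclic, and its size grows by a factor $\Lambda^{O(D)}$. Each old edge has at most $\Lambda|K||K^+|$ copies, which proves (G3).

Consider a path $Q$ from $\mathrm{in}$, and let $s$ be the sum of the original shifts of its $\Gamma_0$-edges. Summing the equations that define the copies gives

$$\Lambda\Delta(Q)=s+r_{\rm first}-r_{\rm last},\qquad\|r_{\rm first}-r_{\rm last}\|_\infty\le\Lambda-1,\tag{7}$$

where $r_{\rm first}$ and $r_{\rm last}$ are the first and last values of $r$ on $Q$.

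*The random traversals.* To generate $\Pi_i$, choose the initial $r$ and $z$ independently and uniformly from $K$. In each round, follow fresh independent samples of the traversals for $i$ in $\Gamma_0$ and $\Gamma_1$.

By (G1) for these gadgets, $z$ returns to its initial value after each round. Within a round it stays within $\ell_\infty$-distance $M+1\le2M$ of that value. So $z$ remains in $K^+$ and ends in $K$, and $\Pi_i$ is a traversal.

*Proof of (G1).* For the whole of $\Pi_i$ we have $s=\Lambda Mv_i$. Hence $r_{\rm last}=r_{\rm first}$ and $\Delta(\Pi_i)=Mv_i$.

For a prefix $Q$ ending in round $t$, induction gives $\|s-((t-1)M+\tau)v_i\|_\infty\le1$ for some $\tau\in[0,M]$. Put $\tau'=((t-1)M+\tau)/\Lambda\in[0,M]$. By (7),

$$\|\Delta(Q)-\tau'v_i\|_\infty\le\frac{1+(\Lambda-1)}{\Lambda}=1.$$

*Proof of (G2).* Fix a copy, in round $t$, of a marked edge $e$. Condition on all the sampled traversals of $\Gamma_0$ and $\Gamma_1$. The copy can be used only if the relevant sample of round $t$ contains $e$. In that case at most one of the $\Lambda^{2D}$ initial pairs $(r,z)$ leads to this copy. The probability bound is therefore multiplied by $\Lambda^{-2D}$.

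*Proof of (G4).* An arbitrary traversal $P$ induces traversals $P^\sigma_t$ of $\Gamma_\sigma$, for $t\in[\Lambda]$ and $\sigma\in\{0,1\}$. Let $s^\sigma=\sum_t\Delta(P_t^\sigma)$.

By (7), $\|s^0-\Lambda\Delta(P)\|_\infty<\Lambda$. The counter $z$ starts and ends in $K$, so $\|s^0-s^1\|_\infty<\Lambda$. Thus, by (6),

$$\varphi_i(s^\sigma)\ge\Lambda\big(\varphi_i(\Delta(P))-2\big)\qquad\text{for both }\sigma.$$

Let $\Gamma_\sigma$ be the gadget of the half containing $a$. Summing its inequality (G4) over the rounds gives

$$M\Lambda^{-j}N_a(P)\ge\varphi_i(s^\sigma)-\Lambda(M/4+2j)\ge\Lambda\big(\varphi_i(\Delta(P))-M/4-2(j+1)\big).$$

Dividing by $\Lambda$ completes the induction. □

It remains to force commodity $i$ to advance in direction $v_i$. We place its source and destination on two parallel slabs, inside a ball that all commodities share. Let $\rho=MD/8$, and define

$$Y=\{y\in\mathbb Z^D:\|y\|_2\le\rho\},\qquad Y^+=\{y\in\mathbb Z^D:\|y\|_2\le\rho(1+49/D)\},$$

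$$Y_i=\{y\in Y:|\varphi_i(y)|\le M/4\}.$$

From now on, $\Gamma$ and $\Pi_i$ are given by Claim III.1 for all $2^J$ rows.

**Claim III.2.** *We have $|Y_i|\ge|Y|/2$ and $|Y^+|\le\mathrm e^{51}|Y|$. If $y\in Y_i$ and $Q$ is a prefix of $\Pi_i$, then $y+\Delta(Q)\in Y^+$.*

*Proof.* The set $Y$ is invariant under changing the sign of a coordinate. For uniform $y\in Y$, this gives $\mathbb E[\varphi_i(y)^2]=\mathbb E\|y\|_2^2/D^2\le M^2/64$. By Markov's inequality, $\Pr[y\notin Y_i]\le1/4$.

Note that $\sqrt D\le2JD=\rho/D$. The unit cubes centered at the points of $Y$ cover the ball of radius $\rho(1-1/(2D))$. Those centered at the points of $Y^+$ lie in the ball of radius $\rho(1+50/D)$. Comparing volumes,

$$\frac{|Y^+|}{|Y|}\le\frac{(1+50/D)^D}{(1-1/(2D))^D}\le2\mathrm e^{50}.$$

Finally, for $y\in Y_i$ and $0\le\tau\le M$,

$$\|y+\tau v_i\|_2^2\le\rho^2+\tfrac32M^2D=\rho^2(1+96/D).$$

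With (G1), this gives $\|y+\Delta(Q)\|_2\le\rho(1+48/D)+\sqrt D\le\rho(1+49/D)$. □

**Theorem III.3.** *There is an absolute constant $C\ge1$ with the following property. Given at most $2^J$ rows on $[k]$, where $k\ge2$ and $J\ge1$, one can construct in time $\exp(O(J\log^2(kJ)))$ an acyclic network with $k$ unit-demand commodities such that:*

*(a) Every $x\in[0,1]^k$ that satisfies all rows extends to a feasible solution of LP 1. In particular, every set that satisfies all rows is routable, and this includes all singletons.*

*(b) Every $\beta$-routable set $S$ satisfies $|S\cap R_a|\le C\beta u_a$ for every row $a$.*

*Proof.* Take a node $(y,\nu)$ for each $y\in Y^+$ and each node $\nu$ of $\Gamma$. An edge $\nu\to\nu'$ with shift $s$ has a copy $(y,\nu)\to(y+s,\nu')$, with the same mark, whenever both endpoints exist. Add new nodes $s_i$ and $t_i$, and edges

$$s_i\to(y,\mathrm{in})\quad\text{and}\quad(y+Mv_i,\mathrm{out})\to t_i\qquad\text{for all }y\in Y_i.$$

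Let $\theta=2\Lambda^{-2DJ}/|Y|$. Edges marked $a$ have capacity $\theta u_a$, and all other edges have capacity $k$. Parallel edges can afterwards be removed by subdivision, which affects neither (a) nor (b). Since $|Y^+|\le\Lambda^{O(D)}$, the size and construction time are $k^{O(1)}\Lambda^{O(DJ)}=\exp(O(J\log^2(kJ)))$.

(a) Choose $y\in Y_i$ uniformly and independently of $\Pi_i$. Go from $s_i$ to $(y,\mathrm{in})$, follow the copies of the edges of $\Pi_i$, and continue to $t_i$. This path exists by Claim III.2 and (G1). Let $g_i(e)$ be the probability that it uses $e$. Then $g_i$ is a unit flow with $g_i(e)\le1$.

Given $\Pi_i$, at most one choice of $y$ leads to a prescribed copy of one of its edges. On an edge marked $a$, (G2) therefore gives $g_i(e)\le\Lambda^{-2DJ}/|Y_i|\le\theta$ if $i\in R_a$, and $g_i(e)=0$ otherwise. Since $x(R_a)\le u_a$ and $u_a\ge1$, the flows $f_{i,e}=x_ig_i(e)$ satisfy (1)–(3).

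(b) Let $i\in R_a$. Sources have no incoming edges and destinations have no outgoing edges. So every $s_i$–$t_i$ path induces a traversal $P$ of $\Gamma$ with $\Delta(P)=Mv_i+y'-y$ for some $y,y'\in Y_i$. Hence $\varphi_i(\Delta(P))\ge M/2$, and (G4) gives

$$N_a(P)\ge\Lambda^J(1/4-2J/M)\ge\Lambda^J/8.$$

Any routing of $S$ thus places total load at least $|S\cap R_a|\Lambda^J/8$ on the edges marked $a$. By (G3) and Claim III.2, their total capacity is at most

$$\theta u_a|Y^+|\big(\Lambda^{D+1}(\Lambda+4M)^D\big)^J=2u_a\frac{|Y^+|}{|Y|}\Lambda^J\Big(1+\frac1{DJ}\Big)^{DJ}\le2\mathrm e^{52}u_a\Lambda^J.$$

So (b) holds with $C=16\mathrm e^{52}$. □

## IV. Lower Bound 1: The LP Relaxation

The analyses in [3, 13] compare the throughput with $OPT_{LP}$. We now determine the best dependence on $k$ that such a comparison can give.

**Theorem IV.1.** *(a) On every instance, a $(2\sqrt k+1)$-routable set of weight at least $OPT_{LP}$ can be found in polynomial time.*

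*(b) For every $k\ge2$ there is an acyclic instance with unit demands, unit weights and $\log n=O(\sqrt k\log^3k)$ with the following property. For $0<\alpha\le1$, every $\beta$-routable set of size at least $\alpha\cdot OPT_{LP}$ has $\beta\ge\alpha\lfloor\sqrt k\rfloor/C$.*

*Proof.* (a) Let $x$ be optimal. Admit $\{i:x_i\ge1/\sqrt k\}$, which is $\sqrt k$-routable by Claim II.1. The other commodities have total $x$-value at most $\sqrt k$. Admitting the $\lceil\sqrt k\rceil$ heaviest of them, or all of them if there are fewer, covers their contribution to $OPT_{LP}$. This adds at most $\lceil\sqrt k\rceil$ to the violation.

(b) Let $h=\lfloor\sqrt k\rfloor$. Apply Theorem III.3 with one row of bound $1$ for each $h$-element subset of $[k]$, and $J=\lceil h\log_2k\rceil$. The vector $x_i=1/h$ satisfies all rows, so $OPT_{LP}\ge k/h\ge h$. If $|S|\ge\alpha\cdot OPT_{LP}$, then some row contains $\min\{|S|,h\}\ge\alpha h$ elements of $S$. Theorem III.3(b) gives $C\beta\ge\alpha h$. □

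This does not conflict with Theorem II.6, whose throughput is measured against the integral optimum.

## V. Lower Bound 2: Polynomial-Time Algorithms

### A. Projection Games

ETH asserts that 3SAT cannot be solved in time subexponential in the number of variables. By the sparsification lemma [12], it rules out time $\exp(O(\sqrt N))$ for formulas of length $N$. We use only this consequence.

A *projection game* consists of a bipartite multigraph with edge set $\mathcal E$ and no isolated vertices, the label set $\{0,1\}^\lambda$ with $\lambda\ge2$, and a partial map $\pi_\eta$ on labels for each edge $\eta$. A labeling of the vertices satisfies $\eta$ if $\pi_\eta$ maps the label of its left endpoint to that of its right endpoint. The *value* of the game is the largest fraction of edges that one labeling satisfies.

**Fact V.1.** *A 3SAT formula of sufficiently large length $N$ can be transformed into a projection game that has value $1$ if the formula is satisfiable, and value at most $\varepsilon$ otherwise, with either of the following parameters.*

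*(i) ([14]; see [7, Theorem 1.2].) There are absolute constants $\kappa,c>0$ such that, for every fixed $0<\gamma\le\kappa$, one can take $\varepsilon=N^{-\gamma}$, $|\mathcal E|=N^{O(1)}$ and $\lambda\le N^{c\gamma}$.*

*(ii) (The PCP theorem [1] with $O(\log N)$ parallel repetitions [17].) One can take $\varepsilon=N^{-2}$, $|\mathcal E|=\exp(O(\log^2N))$ and $\lambda=O(\log N)$.*

*In both cases the game can be written out in time polynomial in $N$, $|\mathcal E|$ and $2^\lambda$.*

### B. The Reduction

In case (i), one commodity per label would make $k$ far too large. We use one commodity per symbol of an encoded label instead. The labels themselves are enumerated only to compute the bounds of the rows.

**Claim V.2.** *Given a projection game and an integer $B\ge2$, let $q$ be a prime with $4B^5\lambda\le q\le8B^5\lambda$, and let $k=|\mathcal E|q^2$. Suppose that $B>6\ln k$. In time $\exp(O(B\lambda\log^3k))$ one can construct an acyclic ANF instance with $k$ commodities of unit demand and weight such that:*

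*(a) If the game has value $1$, then $OPT\ge q|\mathcal E|$.*

*(b) If some $(B/C)$-routable set has size at least $q|\mathcal E|/B$, then the game has value at least $1/(4B^7)$.*

*Proof.* For a label $\sigma$, let $g_\sigma$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $\sigma$. The polynomials of two distinct labels agree at fewer than $\lambda$ points.

The commodities are the triples $(\eta,\xi,\zeta)\in\mathcal E\times\mathbb F_q\times\mathbb F_q$. We say that such a commodity is *at* both endpoints of $\eta$. A label $\sigma$ *covers* it at the right endpoint if $g_\sigma(\xi)=\zeta$. It covers it at the left endpoint if $\pi_\eta(\sigma)$ is defined and $g_{\pi_\eta(\sigma)}(\xi)=\zeta$.

Let $t=B\lambda$. Create a row for each vertex $v$ and each set $R$ of $t$ commodities at $v$. Its bound is the largest number of elements of $R$ that one label covers at $v$, or $1$ if that number is $0$. There are at most $2|\mathcal E|k^t$ rows, and $t\le k$. Theorem III.3 with $J=O(t\log k)$ builds the network within the stated time.

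(a) Take a labeling that satisfies all edges. Select the $q|\mathcal E|$ commodities that it covers at their right endpoints. Each of them is also covered at its left endpoint. The selected set therefore satisfies every row, and is routable.

(b) Let $S$ be such a set. By Theorem III.3(b), $S$ exceeds the bound of any row by a factor of at most $B$.

We first show that, for any set $S'\subseteq S$ of at least $t$ commodities at a vertex $v$, some label covers at least a $1/(6B)$ fraction of $S'$ at $v$. Suppose not, and draw a uniform $t$-element subset $R\subseteq S'$. A fixed label covers at least $\lambda$ elements of $R$ with probability at most

$$\binom t\lambda(6B)^{-\lambda}\le(\mathrm e/6)^\lambda<2^{-\lambda}.$$

By a union bound over the $2^\lambda$ labels, some $R$ gives a row of bound at most $\lambda-1$. But $|S\cap R|=B\lambda>B(\lambda-1)$, a contradiction.

At each vertex, now choose labels greedily until fewer than $t$ commodities of $S$ at that vertex are uncovered. Each resulting list has at most $B^2$ labels, since $k(1-1/(6B))^{B^2}\le k\exp(-B/6)<1$. In total, at most $2t|\mathcal E|\le q|\mathcal E|/(2B)$ commodities of $S$ are uncovered at some endpoint. So at least $q|\mathcal E|/(2B)$ are covered at both endpoints.

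Call an edge *good* if some pair of labels from the lists of its endpoints satisfies it. On any other edge, each doubly covered commodity is a point of agreement of one of at most $B^4$ pairs of distinct polynomials. Such an edge has at most $B^4\lambda\le q/(4B)$ doubly covered commodities.

Thus at least $q|\mathcal E|/(4B)$ doubly covered commodities belong to good edges. One edge has at most $B^2q$ of them, so at least a $1/(4B^3)$ fraction of the edges is good.

Give each vertex an independent uniform label from its list, or any label if the list is empty. Each good edge is satisfied with probability at least $B^{-4}$, which proves (b). □

**Theorem V.3.** *Assume ETH. There are constants $\delta,c'>0$ such that the following hold, even for acyclic networks with unit demands and weights.*

*(a) No polynomial-time algorithm is a $(k^{-\delta},k^\delta)$-approximation for all sufficiently large $k$.*

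*(b) For any fixed $\alpha>0$, no polynomial-time algorithm is an $(\alpha,\ \ln n/(\ln\ln n)^8)$-approximation on all instances with $n$ sufficiently large and $k\le\exp(c'(\ln\ln n)^2)$.*

*Under the randomized version of ETH, the same holds for bounded-error randomized algorithms.*

*Proof.* Let a formula of sufficiently large length $N$ be given.

For (a), use Fact V.1(i) with $\gamma=\min\{\kappa,1/(4c+4)\}$, and set $B=\lfloor N^{\gamma/8}\rfloor$. Then $B\lambda\le N^{1/4}$, and $B\le k\le N^{c_1}$ for a constant $c_1$. With $\delta=\gamma/(16c_1)$, we have $k^\delta\le B/C$ and $k^{-\delta}\ge1/B$.

For (b), use Fact V.1(ii), and set $B=\lfloor N^{1/4}\rfloor$. Then $\ln k=O(\log^2N)$, and the network of Claim V.2 has $\ln n=O(B\log^7N)$. Add isolated nodes, if needed, so that $\ln n\ge B$. Now $\ln\ln n=\Omega(\log N)$. This gives $k\le\exp(c'(\ln\ln n)^2)$ for a constant $c'$, and $\ln n/(\ln\ln n)^8=O(B/\log N)\le B/C$. Also $\alpha\ge1/B$.

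In both cases $B>6\ln k$ and $\varepsilon<1/(4B^7)$, and the instance is built in time $\exp(O(\sqrt N))$. Run the assumed algorithm, and test whether its output is a $(B/C)$-routable set of size at least $q|\mathcal E|/B$. If the formula is satisfiable, the test succeeds by Claim V.2(a). If it is unsatisfiable, the test fails by Claim V.2(b). This decides 3SAT in time $\exp(O(\sqrt N))$, with bounded error if the algorithm is randomized. □

## VI. Related Work

Chekuri, Khanna and Shepherd [5] introduced ANF and gave polylogarithmic approximations in undirected graphs. Chekuri and Ene [4] obtained a polylogarithmic approximation with constant congestion for symmetric demands in directed graphs. These works assume that no demand exceeds a capacity. They keep the violation constant and give up throughput, whereas we keep the throughput and minimize the violation.

The closest works are those of Liu et al. [13] and Chaturvedi et al. [3], from which we take the model and LP 1. The latter achieves $\alpha=1-\epsilon$ for any $\epsilon\ge1/|E|$, handles arbitrary demands and weights, and includes a derandomization. Theorem II.5 is a minor variant of that result. It combines randomized rounding [16] and conditional expectations [15] with grouping in sorted order, in the style of Shmoys and Tardos [19]. Our algorithmic contribution is Theorem II.4 and the resulting bound in Theorem II.6.

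Splitting an instance into blocks and searching them exhaustively is a known method, used by Berger and Rompel [2] for coloring and by Halldórsson [11] for hereditary subset problems. Algorithm 2 applies this method only to the deficit left by an LP solution, which is what gives the square in the exponent $k/b^2$.

Chuzhoy, Guruswami, Khanna and Talwar [6] proved that directed routing with congestion $\beta$ is $n^{\Omega(1/\beta)}$-hard to approximate, for $\beta$ up to a small multiple of $\log n/\log\log n$. They assume that NP has no randomized $n^{O(\log\log n)}$-time algorithms. Their bound is sharper than Theorem V.3(b) in terms of $n$, while our results control the number of commodities.

Several ingredients of Section III have precedents. Identifying routes by increment vectors is an idea used in [6]. Commodities that cross a common high-dimensional region in different directions appear in the multicut gap of Saks, Samorodnitsky and Zosin [18]. Nearly orthogonal directions together with slabs are used in constructions of Ruzsa–Szemerédi graphs [9, 10]. Hiding a shift by a wide random offset is familiar from differential privacy [8]. We are not aware of an earlier use of the recursive comparison in Claim III.1. Section V uses the standard tools of Reed–Solomon encoding and decoding to short lists of labels.

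## VII. Conclusion

In any directed network, the optimal all-or-nothing throughput can be attained in deterministic polynomial time with violation at most $10k^{1/3}$. This is below the $\Theta(\sqrt k)$ limit for guarantees measured against LP 1, and under ETH some fixed power of $k$ is unavoidable.

We have not determined the best exponent: under ETH it lies between the unspecified constant $\delta$ of Theorem V.3 and $1/3$. It is also open how far the bound $O(L)$ can be improved when $k$ is a power of $\log n$ above the third.
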